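# Integrated Factor Analysis of Multi-View Data without Matched Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Decompositions of multi-view data into joint and individual variation normally require every view to be measured on the same subjects. We ask whether the covariates in the supervised integrated factor analysis (SIFA) model of Li and Jung (2017) can take the place of this matching. We show that they can. When each view is observed on a different set of subjects, the compatible SIFA models correspond exactly to the subspaces on which certain observable quadratic forms agree. This yields a necessary and sufficient identifiability condition for two views and a simple sufficient condition for any number of views. We then determine the minimax rate for estimating the cross-view covariance from matched and unmatched subjects together. With $J$ covariate strata and covariate effects of size $\beta$, having $n$ unmatched subjects per view links the views as well as having $n^2\beta^4/(n\beta^2+J)$ matched subjects with unit noise. A spectral estimator attains the rate, even if the covariate distribution differs between views. In particular, the views can be integrated when the covariate effects are too weak to be estimated.

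## 1 Introduction

Matched samples are often the scarcest part of a multi-view study. Many single-cell assays destroy the cell, so a second view of it cannot be taken, and tissue banks rarely hold every tissue of every donor. For example, the Genotype-Tissue Expression (GTEx) data analyzed by Li and Jung (2017) contain 361 muscle, 338 blood and 302 skin samples, but only 204 donors supplied all three. Decompositions such as JIVE (Lock et al., 2013) find joint structure by comparing views within a subject, and are limited to those donors.

The SIFA model of Li and Jung (2017) lets auxiliary covariates drive both the joint and the individual factors. There the covariates serve accuracy and interpretation, while identifiability rests on the observed covariance between views. However, covariates such as genotype, treatment or cell type remain available when the views come from different subjects. This raises a question: *can the joint structure be recovered if no subject is measured in more than one view, and at what cost?*

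In this paper, we answer both parts. We describe all SIFA models compatible with unmatched data (Theorem 2.1), and decide exactly when the two-view model is unique (Theorem 2.2). We then find the minimax rate for the cross-view covariance, up to constants, as a function of the sample sizes, the dimension, the noise level, the number of covariate strata and the strength of their effects (Theorem 3.1).

Combining files with no subjects in common is the topic of statistical matching (D'Orazio et al., 2006). The covariance between files given the common variables is generally unidentifiable, and is usually bounded or assumed to vanish. The closest work to ours is Ahfock et al. (2021), who identify it in a factor model when enough of the factor indicators appear in both files. Sturma et al. (2023) and Timilsina et al. (2024) identify shared components of unpaired data through non-Gaussian features or side information such as a few matched pairs. Xi et al. (2024) align unpaired views through experimental labels, assuming that the labels do not affect the individual factors. In SIFA, the factors are Gaussian given the covariates and the covariates may affect all of them, so these results do not answer our question. Minimax theory for joint and individual structure, such as that of Song et al. (2026), assumes that the views are aligned.

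Our estimator borrows from the literature on grouped data. Linking two samples through conditional means is the idea of two-sample instrumental variables (Angrist and Krueger, 1992). The noise correction for group means follows Deaton (1985), and estimating linear restrictions by the smallest eigenvectors goes back to Anderson (1951). The threshold $n\beta^2\gg\sqrt J$ has counterparts for weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022) and singular subspaces (Cai and Zhang, 2018). Those works concern relations among means. Our target is the covariance between views *given* the covariates, which no observation displays.

Section 2 treats identifiability and gives the estimator. Section 3 determines its accuracy, and Section 4 discusses limitations. Examples and proofs are in the supplementary material.

## 2 Framework for Unmatched Views

### 2.1 Model

A subject has a covariate $x$ and views $y_k\in\mathbb R^{p_k}$, $k=1,\dots,K$, where $K\ge2$. The SIFA model is

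$$
y_k=\mu_k+V_{0,k}u_0+V_ku_k+e_k,\qquad u_0=f_0(x)+\xi_0,\qquad u_k=f_k(x)+\xi_k. \tag{1}
$$

Here $u_0\in\mathbb R^{r_0}$ holds the joint factors and $u_k\in\mathbb R^{r_k}$ the individual factors. The vectors $\xi_k\sim N(0,\Sigma_k)$ and $e_k\sim N(0,\sigma_k^2I)$ are independent of each other and of $x$. The function $f=(f_0,\dots,f_K)$ is unknown. The intercepts $\mu_k$ replace column centering.

We assume the general conditions of Li and Jung: $W_k=(V_{0,k},V_k)$ has full column rank $r_k^\star=r_0+r_k<p_k$. Except in Proposition 2.3, we absorb the factor scales into the loadings. Thus $\Sigma_k=I$, and the loadings need not be orthonormal.

The $k$th *file* is a sample of $(x,y_k)$, and different files contain different subjects. For identifiability, we take the covariate distributions of the files to have the same null sets, and read identities in $x$ almost everywhere. File $k$ determines

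$$
m_k(x)=\mathbb E(y_k\mid x),\qquad \operatorname{cov}(y_k\mid x)=S_k+\sigma_k^2I,\qquad S_k=W_kW_k^T.
$$

Since $S_k$ is singular, it also determines $S_k$ and $\sigma_k^2$ separately. The only missing parts of the joint law of the views given $x$ are the cross-view covariances

$$
\Gamma_{kl}=\operatorname{cov}(y_k,y_l\mid x)=V_{0,k}V_{0,l}^T,\qquad k\ne l.
$$

Once these are known, everything identifiable from matched samples is identifiable. We call a joint law *compatible* if it arises from a SIFA model with the given $m_k$, $S_k$ and $\sigma_k^2$.

### 2.2 Identifiability

A joint factor has the same mean function and the same variance in every view. To express the first property, let

$$
\mathcal N=\{a=(a_1,\dots,a_K):\ a_k\in\operatorname{col}(S_k),\ \ a_k^Tm_k-a_1^Tm_1\text{ is constant for every }k\}.
$$

To express the second, put $Q_k(a)=a_k^TS_ka_k$, and call a subspace $L\subseteq\mathcal N$ *balanced* if $Q_1=\dots=Q_K$ on $L$. Both notions are determined by the files. Our first result says that the files impose no other restriction.

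**Theorem 2.1.** *The compatible joint laws are in bijection with the balanced subspaces. The law corresponding to $L$ has joint rank $\dim L$ and*

$$
\Gamma_{kl}=S_kA_k(A_1^TS_1A_1)^{-1}A_l^TS_l, \tag{2}
$$

*where the columns of $A=(A_1^T,\dots,A_K^T)^T$ are any basis of $L$.*

It is convenient to use the coordinates $\alpha_k=V_{0,k}^Ta_k$ and $\gamma_k=V_k^Ta_k$ of the true model. Then $a_k^Tm_k$ equals $\alpha_k^Tf_0+\gamma_k^Tf_k$ up to a constant, and $Q_k=\|\alpha_k\|^2+\|\gamma_k\|^2$. The true law corresponds to

$$
L_0=\{\alpha_1=\dots=\alpha_K,\ \gamma_1=0,\dots,\gamma_K=0\}.
$$

Every subspace of $L_0$ is balanced, so the files alone never exclude a smaller joint rank. One must either know $r_0$ or rule out individual factors that imitate a joint one. The following *linking conditions* do the latter.

- **C1.** For each $k$, the constant function and the entries of $f_0$ and $f_k$ are linearly independent.
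- **C2.** $\bigcap_{k=1}^K\operatorname{span}(1,f_0,f_k)=\operatorname{span}(1,f_0)$.

Together they say exactly that $\mathcal N=L_0$. By Theorem 2.1, the true law is then the only compatible law of joint rank at least $r_0$, and the only one satisfying C1 and C2. Hence, **under the linking conditions, unmatched files identify the joint rank and the whole joint law**.

*Remark: Consider linear effects of $q$ covariates, or arbitrary effects of a categorical covariate with $q+1$ levels. Modulo $\operatorname{span}(1,f_0)$, the conditions ask for subspaces of dimensions $r_1,\dots,r_K$ with zero intersection in a space of dimension $q-r_0$. They therefore hold for almost all coefficients exactly when*

$$
q\ \ge\ r_0+\max\Big\{r_1,\dots,r_K,\ \frac{r_1+\dots+r_K}{K-1}\Big\}.
$$

*The main simulations of Li and Jung have $q=10$ and need $q\ge8$. Their GTEx ranks $(26,24,5,20)$ need $q\ge51$, more than the 32 covariates they used.*

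When $r_0$ is known, the linking conditions are not necessary. For two views there is an exact criterion.

**Theorem 2.2.** *Let $K=2$ and $r_0\ge1$. The true law is the only compatible law of joint rank $r_0$ if and only if both of the following hold:*

1. *$\alpha^Tf_0\notin\operatorname{span}(1,f_1,f_2)$ for every $\alpha\neq0$;*
2. *$\|\gamma_1\|\ne\|\gamma_2\|$ whenever $(\gamma_1,\gamma_2)\ne0$ and $\gamma_1^Tf_1-\gamma_2^Tf_2$ is constant.*

One might expect the best covariates to be those that drive only the joint factors. In fact, if $r_1,r_2\ge1$ and $f_1=f_2=0$, the second requirement fails. The effects on the *individual* factors are what separate them from the joint ones. With more views, the balanced subspaces can be as complicated as the solutions of any homogeneous quadratic system (Section A.1).

Li and Jung also consider the orthogonal conditions $V_{0,k}^TV_{0,k}=I/K$ and $V_{0,k}^TV_k=0$. In their normalization, $V_k^TV_k=I$ and each $\Sigma_k$ is diagonal with distinct, decreasing, positive entries. Under these conditions, one binary covariate can suffice for any ranks.

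**Proposition 2.3.** *Suppose the true model satisfies the orthogonal conditions and no entry of $f_0$ is constant. Suppose also that each $S_k$ has simple positive eigenvalues, exactly $r_0$ of which are common to all views. Then no other compatible law of joint rank $r_0$ satisfies the orthogonal conditions.*

### 2.3 Algorithm

Suppose we have $n$ subjects in each file and a matched sample of $n_0\ge0$ subjects, all independent. The covariate space is divided into $J$ known strata, and the ranks are known for now. Split every sample into halves. The *larger sample* for view $k$ is file $k$ if $n\ge n_0$, and the matched sample otherwise.

**Step 1.** Compute the sample covariance of $y_k$ in the first half of the larger sample. Let $\widehat R_k$ hold its leading $r_k^\star$ eigenvectors, and let $\widehat\sigma_k^2$ be the next eigenvalue. The remaining steps use $z_k=\widehat R_k^Ty_k$ in the second halves.

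**Step 2.** Let $\widehat\Omega_k$ be the pooled within-stratum covariance of $z_k$ in the larger sample. Put $\widehat S_k=\widehat\Omega_k-\widehat\sigma_k^2I$.

**Step 3.** For $k\ge2$, let $d_{kj}$ be the smaller of the counts of files 1 and $k$ in stratum $j$. Average the first $d_{kj}$ subjects of each file in that stratum, obtaining $\bar z_{1,kj}$ and $\bar z_{k,kj}$. With $D=n^2/(n+J)$ and $b=(a_1,\dots,a_K,c_2,\dots,c_K)$, define a symmetric matrix by

$$
b^T\widehat Gb=\frac1D\sum_{k=2}^K\sum_{j:\,d_{kj}>0}\Big\{d_{kj}\big(a_k^T\bar z_{k,kj}-a_1^T\bar z_{1,kj}-c_k\big)^2-a_k^T\widehat\Omega_ka_k-a_1^T\widehat\Omega_1a_1\Big\}. \tag{3}
$$

If the matched sample is more informative, in the sense of Theorem 3.1, use instead

$$
b^T\widehat Gb=\sum_{k=2}^K\Big\{\operatorname{ave}\big(a_k^Tz_k-a_1^Tz_1-c_k\big)^2-\widehat\sigma_k^2\|a_k\|^2-\widehat\sigma_1^2\|a_1\|^2\Big\}, \tag{4}
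$$

where the average is over matched subjects.

**Step 4.** Take orthonormal eigenvectors for the $r_0$ smallest eigenvalues of $\widehat G$, and let $\widehat A_k$ hold their $a_k$ coordinates. Return

$$
\widehat\Gamma_{kl}=\widehat R_k\widehat S_k\widehat A_k(\widehat A_1^T\widehat S_1\widehat A_1)^{-1}\widehat A_l^T\widehat S_l\widehat R_l^T.
$$

## 3 Estimation Accuracy

### 3.1 Settings

Fix $K$, positive ranks $r_0,\dots,r_K$ and a constant $M\ge1$. The quantities $n$, $n_0$, $J$, $p=\max_kp_k$, $\sigma\in(0,1]$, $\beta\in(0,1]$ and $\delta\ge0$ may vary freely. Choose a point $x_j$ in each stratum, and let $\mathbb E_J$, $\operatorname{var}_J$ and $\operatorname{cov}_J$ refer to the uniform distribution on these points. We consider all models satisfying the following conditions.

- **D1.** In each file and in the matched sample, every stratum has probability between $1/(MJ)$ and $M/J$. The covariate distributions are unknown and may differ.
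- **D2.** The singular values of $W_k$ lie in $[1/M,M]$. Also $\|\mu_k\|\le M$, $0<\sigma_k\le\sigma$, $\mathbb E_J\|f\|^4\le M$, and $\|f(x)-f(x_j)\|\le\delta$ on stratum $j$.
- **D3.** For all $\alpha_k$ and $\gamma_k$,
$$
\sum_{k=2}^K\operatorname{var}_J\big\{(\alpha_k-\alpha_1)^Tf_0+\gamma_k^Tf_k-\gamma_1^Tf_1\big\}\ \ge\ \beta^2\sum_{k=1}^K\big(\|\alpha_k-\alpha_1\|^2+\|\gamma_k\|^2\big).
$$

A categorical covariate has $\delta=0$. Condition D3 is the quantitative form of the linking conditions, and it holds whenever $\operatorname{cov}_J(f)\succeq\beta^2I$. The loss is $\max_{k\ne l}\|\widehat\Gamma_{kl}-\Gamma_{kl}\|$, in operator norm. We replace an estimate by zero if it is undefined or its norm exceeds $2M^2$.

### 3.2 Minimax Rate

Put $N=n_0+n\ge1$ and

$$
n_*=\frac{n^2\beta^4}{n\beta^2+J},\qquad
\psi=\min\left\{1,\ \ \sigma\sqrt{\frac pN}+\frac{\sqrt{N+J}}{N}+\frac1{\sqrt{n_0/\sigma^2+n_*}}\right\}.
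$$

**Theorem 3.1.**

*(a) Use (3) if $n_*\ge n_0/\sigma^2$, and (4) otherwise. For every $\varepsilon>0$ there is a constant $C$ such that, if $n_0=0$ or $n_0\ge C$, the loss is at most $C(\psi+\delta/\beta)$ with probability at least $1-\varepsilon$ under every model satisfying D1–D3.*

*(b) Suppose $M$ and $J$ exceed constants depending only on $K$ and the ranks. There is a constant $c>0$ such that every estimator has loss at least $c\psi$, with probability at least $1/4$, under some model satisfying D1–D3 with $\delta=0$.*

*The constants $c$ and $C$ depend only on $K$, the ranks, $M$ and $\varepsilon$.*

Thus $\psi$ is the minimax rate for a categorical covariate. Its first two terms are the costs of learning the signal space and the factor covariance within each view. Matched and unmatched subjects count equally toward them. The third term is the cost of linking the views, and in it the files are worth $\sigma^2n_*$ matched subjects.

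There are two notable consequences. First, if $\beta$ is bounded away from zero, files of $n$ subjects give the same rate as $n$ matched subjects. Second, with no matched subjects, uniformly consistent estimation is possible exactly when

$$
\sigma^2p/n\to0\qquad\text{and}\qquad n\beta^2/\sqrt J\to\infty.
$$

By comparison, the stratum means estimate effects of size $\beta$ with small relative error only when $n\beta^2\gg J$. For fixed $\beta$, the views can be linked with any $J=o(n^2)$, even when nearly every subject is alone in its stratum.

### 3.3 Rank Selection and Continuous Covariates

The matrix (3) uses only the signal ranks $r_k^\star$ of the separate views, so it can also select the joint rank.

**Proposition 3.2.** *Assume D1–D3, $n_0=0$ and $\sigma^2p/n\to0$. If $\sqrt J/n+\delta^2=o(t)$ and $t=o(\beta^2)$, then the matrix (3) has exactly $r_0$ eigenvalues below $t$ with probability tending to one.*

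For nonparametric effects, let $x\in[0,1]^q$ have a density between $1/M$ and $M$ in each file. Let the entries of $f$ have Hölder norm of order $s\in(0,1]$ at most $M$. Keep the bounds on $W_k$, $\mu_k$ and $\sigma_k$, and impose D3 with variances taken under the uniform distribution.

**Proposition 3.3.** *In this setting, let $n_0=0$ and let $p$ be fixed. If $\beta\, n^{2s/(4s+q)}\to\infty$, the estimator based on $J\asymp n^{2q/(4s+q)}$ equal cubes is uniformly consistent. If $\beta\le n^{-2s/(4s+q)}/\sqrt{\log n}$ and $M$ is large enough, no estimator is uniformly consistent.*

The exponent is that of detecting a smooth signal in white noise (Ingster and Suslina, 2003). The threshold lies below the rate $n^{-s/(2s+q)}$ for estimating $f$.

## 4 Discussion

We have shown that covariates can replace matched samples in integrated factor analysis, and have determined the rate of exchange. The price is an assumption that unmatched data can check only in part. The linking conditions imply that $\mathcal N$ is balanced, which is observable. However, independent individual factors with identical means and variances in all views cannot be told apart from a joint factor without matching.

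Several questions remain open. Our constants depend on the ranks and the number of views. Proposition 3.3 has a gap of $\sqrt{\log n}$ and covers only $s\le1$. We have not determined rates for identifiable models that violate the linking conditions, and we have not studied the estimator numerically.

---

# Supplementary Material

## A Identifiability

### A.1 Examples

**Example 1 (a third view removes an ambiguity):** Let all ranks equal one and let $x\in\mathbb R^2$. Take $f_0=x_1$ and $f_k=c_kx_1+x_2$, with distinct $c_k$. Condition C2 fails. An element of $\mathcal N$ is specified by the common mean function $t_1x_1+t_2x_2$, and has $\alpha_k=t_1-c_kt_2$ and $\gamma_k=t_2$. Hence

$$
Q_k-Q_l=(c_l-c_k)\,t_2\,\{2t_1-(c_k+c_l)t_2\}.
$$

Two views admit exactly two compatible laws of joint rank one. With three views, only the true line $t_2=0$ is balanced.

**Example 2 (arbitrary quadratic systems):** Let $T_1=0$, and let $T_2,\dots,T_K$ be any symmetric $q\times q$ matrices. In $\mathbb R^{q+1}$, take $m_k(x)=(x^T,0)^T$ and $S_k=\operatorname{blkdiag}(cI+T_k,0)$, with $c$ large. These arise from a SIFA model with $r_0=0$. Here $\mathcal N\cong\mathbb R^q$, and the compatible laws of joint rank one correspond to the lines on which every $t^TT_kt$ vanishes. Subspaces of intersections of quadrics also govern identifiability in stationary subspace analysis (Király and Larsen, 2013).

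### A.2 Proof of Theorem 2.1

The right side of (2) does not depend on the basis of $L$. We construct the correspondence in both directions and then show that it is injective.

**From a Model to a Subspace:** Given any compatible model, put $A_k=W_k(W_k^TW_k)^{-1}(I_{r_0},0)^T$. Its columns lie in $\operatorname{col}(S_k)$, and

$$
A_k^Tm_k=f_0+\text{constant},\qquad A_k^TS_kA_k=I,\qquad S_kA_k=V_{0,k}.
$$

Thus $\operatorname{col}(A)$ is balanced, has dimension $r_0$, and satisfies (2).

**From a Subspace to a Model:** Let $L$ be balanced. The common form on $L$ is positive definite, because $Q_k(a)=0$ forces $a_k=0$. Choose a basis with $A_k^TS_kA_k=I$ for all $k$. Extend $A_k$ to a basis $T_k=(A_k,B_k)$ of $\operatorname{col}(S_k)$ with $T_k^TS_kT_k=I$. Then $T_kT_k^T$ is the pseudoinverse $S_k^+$. Define

$$
V'_{0,k}=S_kA_k,\qquad V_k'=S_kB_k,\qquad f_0'=A_1^Tm_1,\qquad f_k'=B_k^Tm_k.
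$$

The matrix $W_k'=S_kT_k$ has full column rank, and $W_k'W_k'^T=S_k$. Moreover,

$$
m_k-V'_{0,k}f_0'-V_k'f_k'=(I-S_kS_k^+)m_k+S_kA_k(A_k^Tm_k-A_1^Tm_1).
$$

The first term is constant by (1), and the second is constant because $L\subseteq\mathcal N$. Taking their sum as the intercept gives a compatible model satisfying (2).

**Distinct Subspaces:** In the normalized basis, for $k\ne l$,

$$
A_kA_l^T=S_k^+\Gamma_{kl}S_l^+,\qquad A_kA_k^T=(A_kA_l^T)S_l(A_lA_k^T).
$$

The joint law therefore determines $AA^T$, whose column space is $L$. ∎

### A.3 Proof of Theorem 2.2

Let $B$ be the symmetric bilinear form of $Q_1-Q_2$. A subspace of $\mathcal N$ is balanced exactly when $B$ vanishes on it. The vectors $B$-orthogonal to $L_0$ are those with $\alpha_1=\alpha_2$. Thus the first requirement says that $B(\mathcal N,L_0)=0$.

**The First Requirement Fails:** Choose $w\in\mathcal N$ and $v\in L_0$ with $B(w,v)\ne0$, and put

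$$
w'=w-\frac{B(w,w)}{2B(w,v)}\,v,\qquad L_1=\{a\in L_0:B(w,a)=0\}.
$$

Then $B(w',w')=0$ and $B(w',L_1)=0$. Also $w'\notin L_0$, since $B(w',v)\ne0$. Hence $L_1+\operatorname{span}(w')$ is a second balanced subspace of dimension $r_0$.

**The First Requirement Holds:** Now $\mathcal N=L_0\oplus\mathcal M$, where $\mathcal M$ consists of the elements of $\mathcal N$ with $\alpha_1=\alpha_2=0$. For $a\in L_0$ and $w\in\mathcal M$,

$$
B(a+w,a+w)=\|\gamma_1\|^2-\|\gamma_2\|^2.
$$

If the second requirement holds, every balanced subspace therefore lies in $L_0$. If it fails, some nonzero $w\in\mathcal M$ has $B(w,w)=0$. Adjoining $w$ to any hyperplane of $L_0$ gives a second balanced subspace of dimension $r_0$. ∎

### A.4 Proof of Proposition 2.3

Under the orthogonal conditions, the columns of $\sqrt K\,V_{0,k}$ are unit eigenvectors of $S_k$, and their eigenvalues are the diagonal entries of $\Sigma_0/K$. A competing orthogonal model of joint rank $r_0$ must use the same $r_0$ common eigenvalues. It thus has the same $\Sigma_0$ and, since the eigenvalues are simple, the same joint loading vectors up to a sign in each view.

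In either model, $KV_{0,k}^Tm_k$ is the same function for all $k$, up to constants. Since no entry of $f_0$ is constant, the signs of each column must agree across views. Hence $\Gamma_{kl}=V_{0,k}\Sigma_0V_{0,l}^T$ is unchanged. ∎

## B Upper Bounds

### B.1 Two Lemmas

**Lemma B.1.** *Let $\mathcal K$ be a subspace of dimension $r_0$. Suppose $H\mathcal K=0$ and $\|Hb\|\ge g\|b\|$ for $b\perp\mathcal K$, where $g>0$. Let*

$$
\widehat G=H^TH+H^TE_1+E_1^TH+E_2,
$$

*where $E_2$ is symmetric and $\|E_i\|\le\epsilon_i$. Then every unit eigenvector for the $r_0$ smallest eigenvalues is within $2\epsilon_1/g+2\epsilon_2/g^2$ of $\mathcal K$. These eigenvalues are at most $\epsilon_2$. If $\epsilon_1\le g$, the others are at least $g^2-2\epsilon_1g-\epsilon_2$.*

*Proof.* The eigenvalue bounds follow from the Courant–Fischer principle applied to $\mathcal K$ and $\mathcal K^\perp$. Let $b$ be one of the stated eigenvectors, let $b_1$ be its projection on $\mathcal K^\perp$, and put $h=\|Hb_1\|=\|Hb\|$. Then

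$$
\epsilon_2\|b_1\|^2\ \ge\ b_1^T\widehat Gb\ \ge\ h^2-2\epsilon_1h-\epsilon_2\|b_1\|.
$$

Since $\|b_1\|\le\min(1,h/g)$, we obtain $h\le2\epsilon_1+2\epsilon_2/g$. Dividing by $g$ gives the claim. ∎

**Lemma B.2.** *Consider two independent samples with sizes of order $n\to\infty$ that satisfy D1. Let $X_j$ and $X_j'$ be their stratum counts, and let $d_j$ be either $\min(X_j,X_j')$ or $(X_j-1)_+$. Then $\mathbb Ed_j\asymp D/J$, $\operatorname{var}(d_j)\lesssim D/J$, and $\operatorname{cov}(d_i,d_j)\le0$ for $i\ne j$.*

*Proof.* Put $\lambda=n/J$, so that $D/J\asymp\min(\lambda,\lambda^2)$. For bounded $\lambda$, the binomial probabilities give $P(d_j\ge1)\gtrsim\lambda^2$. Also $d_j^2$ is at most $X_jX_j'$ or $X_j(X_j-1)$, respectively, so $\mathbb Ed_j^2\lesssim\lambda^2$. For large $\lambda$, Chebyshev's inequality gives $\mathbb Ed_j\asymp\lambda$. The variance is $O(\lambda)$ because $d_j$ is a Lipschitz function of the counts.

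Finally, the coordinates of independent multinomial vectors are negatively associated: increasing functions of disjoint sets of coordinates have nonpositive covariance (Joag-Dev and Proschan, 1983). ∎

### B.2 Proof of Theorem 3.1(a)

The loss never exceeds $3M^2$. It therefore suffices to show that it is $O_P(\psi+\delta/\beta)$ along any sequence of models with $\psi+\delta/\beta\to0$ and with $n_0=0$ or $n_0\to\infty$. Passing to a subsequence, we may assume that the same one of (3) and (4) is always used. Put $\eta=\sigma\sqrt{p/N}$.

**Signal Spaces:** After centering and an orthogonal transformation of the rows, the data in Step 1 have the form $UW_k^T+\sigma_kE$. There are $\nu\asymp N$ rows, and $E$ is standard Gaussian and independent of $U$. The factors have covariance at least $I$ and bounded fourth moments. Hence the eigenvalues of $U^TU/\nu$ are bounded away from zero and infinity with probability tending to one.

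The standard Gaussian bounds

$$
\|U^TE\|=O_P(\sqrt{\nu p}),\qquad \|E^TE/\nu-I\|=O_P(\sqrt{p/\nu}+p/\nu)
$$

show that the sample covariance is $W_k(U^TU/\nu)W_k^T+\sigma_k^2I+O_P(\eta)$. By the Weyl and Davis–Kahan inequalities,

$$
|\widehat\sigma_k^2-\sigma_k^2|+\|\widehat R_k\widehat R_k^T-S_kS_k^+\|=O_P(\eta). \tag{S.1}
$$

We now condition on the first halves. The vectors $z_k$ follow (1) with the square loading matrices $\widetilde W_k=\widehat R_k^TW_k$. By (S.1), we may assume that their singular values lie in $[1/(2M),M]$. Write $\widetilde S_k=\widetilde W_k\widetilde W_k^T$ and $\Omega_k=\widetilde S_k+\sigma_k^2I$.

**Within-Stratum Covariance:** Apply Lemma B.2 to the larger sample. With probability tending to one, Step 2 has $\nu'\asymp N^2/(N+J)$ degrees of freedom. Given the covariates, the pooled sum of squares is the Gram matrix of $\nu'$ independent Gaussian rows with covariance $\Omega_k$. Their means have total squared norm $O(\delta^2\nu')$, because at most $2\nu'$ subjects share a stratum with another subject. Therefore

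$$
\|\widehat\Omega_k-\Omega_k\|=O_P\big(\sqrt{N+J}/N+\delta^2\big). \tag{S.2}
$$

**Population Gap:** For $b$ as in Step 3, define

$$
h_k(x)=a_k^T\mathbb E(z_k\mid x)-a_1^T\mathbb E(z_1\mid x)-c_k,\qquad G(b)=\sum_{k\ge2}\mathbb E_Jh_k^2.
$$

Put $(\alpha_k,\gamma_k)=\widetilde W_k^Ta_k$. By D2, the linear map

$$
b\mapsto\big(\alpha_1,\ (\alpha_k-\alpha_1)_{k\ge2},\ (\gamma_k)_{k\ge1},\ (\mathbb E_Jh_k)_{k\ge2}\big) \tag{S.3}
$$

and its inverse are bounded. Let $\mathcal K$ be the $r_0$-dimensional space on which all these coordinates except $\alpha_1$ vanish. On $\mathcal K$, every $h_k$ is identically zero. By D3, $G(b)\gtrsim\beta^2\|b\|^2$ for $b\perp\mathcal K$.

**Empirical Gap:** Suppose (3) is used, so that $D\ge n_*\to\infty$. Let $Hb$ have entries $(d_{kj}/D)^{1/2}h_k(x_j)$. Then $H\mathcal K=0$. Fix $b\perp\mathcal K$ with $G(b)=1$. We have $\mathbb E_Jh_k^4\le J$, and also $\mathbb E_Jh_k^4\lesssim\|b\|^4\lesssim\beta^{-4}$. Lemma B.2, applied for each $k$, gives

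$$
\mathbb E\|Hb\|^2\asymp1,\qquad \operatorname{var}\|Hb\|^2\lesssim\frac{\min(J,\beta^{-4})}{D}.
$$

The last ratio is $O\{\sqrt J/(n\beta^2)\}$ if $J\le n$, and $O\{J/(n^2\beta^4)\}$ if $J>n$. It tends to zero in both cases. Polarization in a $G$-orthonormal basis of $\mathcal K^\perp$ makes the concentration uniform in $b$. Thus, with probability tending to one, $H$ satisfies Lemma B.1 with $g\gtrsim\beta$.

**Error in the Unmatched Form:** Condition also on the covariates. We can write

$$
\widehat G=(H+\Delta+Z)^T(H+\Delta+Z)-\mathbb E(Z^TZ)-F.
$$

Here $\Delta$ records the variation of $f$ within strata, $Z$ is centered Gaussian noise, and $F$ results from replacing $\Omega_k$ by $\widehat\Omega_k$. Since $\sum_jd_{kj}=O_P(D)$, we have $\|\Delta\|=O_P(\delta)$.

For each $k$, the rows of $Z$ are independent with covariance $O(1/D)$. The number of nonzero rows is $O_P\{\min(J,D)\}$, and $\sqrt{\min(J,D)}/D\asymp\sqrt J/n$. A variance calculation and (S.2) give

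$$
\|Z^TZ-\mathbb E(Z^TZ)\|=O_P(\sqrt J/n),
$$

$$
\|F\|=O_P\Big\{\frac{\min(J,D)}{D}\,(D^{-1/2}+\delta^2)\Big\}=O_P(\sqrt J/n+\delta^2).
$$

Let $P$ project onto the columns of $(H,\Delta)$. It has bounded rank and does not depend on $Z$, so $\|PZ\|=O_P(D^{-1/2})$. Lemma B.1 now applies with $E_1=\Delta+PZ$ and

$$
\epsilon_1=O_P(D^{-1/2}+\delta),\qquad \epsilon_2=O_P(\sqrt J/n+\delta^2+\delta D^{-1/2}). \tag{S.4}
$$

Both $1/(D\beta^2)$ and $J/(n^2\beta^4)$ are at most $1/n_*$. The selected eigenvectors are therefore within $O_P(n_*^{-1/2}+\delta/\beta)$ of $\mathcal K$.

**Error in the Matched Form:** Suppose (4) is used. Let $Hb$ list the contrasts in (4) with the measurement errors $e_k$ removed, divided by the square root of the sample size. Again $H\mathcal K=0$, because the joint factors cancel. Moreover,

$$
\mathbb E\|Hb\|^2\ge\sum_{k\ge2}\big\{\|\alpha_k-\alpha_1\|^2+\|\gamma_k\|^2+\|\gamma_1\|^2+(\mathbb Eh_k)^2\big\}.
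$$

The map (S.3) remains bounded with bounded inverse when $\mathbb E_J$ is replaced by $\mathbb E$. Bounded fourth moments and $n_0\to\infty$ then give $g\gtrsim1$ with probability tending to one.

Given the factors, the noise rows have covariance $O(\sigma^2/n_0)$. The preceding decomposition, with $\Delta=0$ and with (S.1) in place of (S.2), yields

$$
\epsilon_1=O_P(\sigma/\sqrt{n_0}),\qquad \epsilon_2=O_P(\sigma^2/\sqrt{n_0}+\eta).
$$

The selected eigenvectors are within $O_P(\sigma/\sqrt{n_0}+\eta)$ of $\mathcal K$.

**Cross-View Covariance:** In either case, project the selected eigenvectors onto $\mathcal K$. This gives an asymptotically orthonormal basis whose blocks satisfy $\|A_k-\widehat A_k\|=O_P(\psi+\delta/\beta)$. By the definition of $\mathcal K$, we have $\widetilde W_k^TA_k=(T^T,0)^T$ for a common matrix $T$. By (S.3), $T^{-1}$ is bounded. Consequently,

$$
\widetilde S_kA_k(A_1^T\widetilde S_1A_1)^{-1}A_l^T\widetilde S_l
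=\widehat R_k^TV_{0,k}\,T(T^TT)^{-1}T^T\,V_{0,l}^T\widehat R_l
=\widehat R_k^T\Gamma_{kl}\widehat R_l.
$$

The left side is uniformly Lipschitz in its arguments near these values. Replacing them by their estimates costs $O_P(\psi+\delta/\beta)$, by (S.1) and (S.2). Multiplying by $\widehat R_k$ and $\widehat R_l^T$ adds an error of $O_P(\eta)$. ∎

### B.3 Proofs of Proposition 3.2 and the First Part of Proposition 3.3

The hypotheses of Proposition 3.2 imply $\psi+\delta/\beta\to0$ and $1/D\lesssim\sqrt J/n$. By (S.4), $\epsilon_1=o_P(\beta)$ and $\epsilon_2=o_P(t)$. The eigenvalue bounds of Lemma B.1 finish the proof.

In Proposition 3.3, we have $\delta\lesssim J^{-s/q}\asymp n^{-2s/(4s+q)}=o(\beta)$ and $\sqrt J/n\asymp n^{-4s/(4s+q)}=o(\beta^2)$. Replacing $f$ by its values at the $x_j$ changes each standard deviation in D3 by $O(\delta)$ times the norm of its coefficient vector. Thus D1–D3 eventually hold with $\beta/2$ and a larger constant $M$, and Theorem 3.1(a) applies. ∎

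## C Lower Bounds

We use two standard testing bounds (Tsybakov, 2009, Chapter 2).

- Suppose two priors each fix the value of the target, and the two values are $2t$ apart. Suppose each prior gives the model class probability at least $0.95$, and the resulting data laws are within $1/4$ in total variation. Then every estimator errs by at least $t$, with probability at least $1/4$, under some model in the class. By Pinsker's inequality, a Kullback–Leibler divergence of at most $1/8$ suffices.
- By Fano's inequality, the same conclusion holds given $I\ge4$ models in the class whose targets are pairwise $2t$ apart and whose pairwise divergences are at most $(\log I)/4$.

We also use the following Gaussian bound. If $\Sigma\succeq I$ and $1\le w\le5$, then

$$
\operatorname{KL}\{N(0,\Sigma)\,\|\,N(0,wI)\}\lesssim\|\Sigma-wI\|_F^2. \tag{S.5}
$$

It holds because $\lambda-1-\log\lambda\lesssim(\lambda-1)^2$ for $\lambda\ge1/5$.

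### C.1 Proof of Theorem 3.1(b)

Let every covariate distribution be uniform on $x_1,\dots,x_J$, and let $f$ be constant on strata. The base model has $\mu_k=0$, $\sigma_k=\sigma$ and $W_k=(I,0)^T$. Its function $f^0$ is bounded and satisfies $\operatorname{cov}_J(f^0)\succeq4I$. To obtain $f^0$, divide the strata into $1+\sum_{k=0}^Kr_k$ nearly equal groups and take scaled indicators of all but one group.

There are at most $KN$ subjects. It suffices to obtain each term of $\psi$ separately, truncated at one.

**Signal Spaces:** Choose a view with $p_k=p$. Add $\tau v$ to its first joint loading, where $\tau\le1$ and $v$ is a unit vector orthogonal to $\operatorname{col}(W_k)$. Two choices $v$ and $v'$ give cross-view covariances that differ by $\tau\|v-v'\|$. Revealing the factors shows that the divergence is $O(N\tau^2/\sigma^2)$.

The available dimension $p-r_k^\star$ is of order $p$. If it is at least two, there is a $1/2$-separated set of at least four unit vectors whose log cardinality is of order $p$, and Fano's inequality applies. If it is one, use the two points $\pm v$. In both cases we may take $\tau$ to be a small multiple of $\min(1,\sigma\sqrt{p/N})$.

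**Factor Variance:** Raise the variance of the first entry of $\xi_0$ to $1+\tau$, with $\tau$ small. After this factor is rescaled, the model satisfies D1–D3, and $\Gamma_{12}$ has changed by $\tau$. Revealing the factors bounds the divergence from the base model by $O(N\tau^2)$. This gives the term $N^{-1/2}$.

Next compare the same model with a prior that keeps the variance at one, but adds independent $\zeta_j\sim N(0,\tau)$ to the first entry of $f_0^0(x_j)$. By Markov's inequality, $\mathbb E_J\zeta^2\le1$ and $\mathbb E_J\|f\|^4\le M$ with probability at least $0.95$, for small $\tau$ and large $M$. On this event $\operatorname{cov}_J(f)\succeq I$, so the model is in the class.

In a stratum with $d$ subjects, the first joint factor has the same mean under both hypotheses. Its covariance across subjects is $(1+\tau)I$ under one and $I+\tau\mathbf 1\mathbf 1^T$ under the other. By (S.5), the stratum contributes $O\{\tau^2d(d-1)\}$ to the divergence. The expected total is $O(\tau^2N^2/J)$, which gives the term $\min(1,\sqrt J/N)$.

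**Linking the Views:** Put $v=4\beta^2$. Replace the pair formed by the first entries of $f_0^0(x_j)$ and $f_2^0(x_j)$ with independent vectors $w_j\sim N(0,vI_2)$. For large $J$ and $M$, the law of large numbers for $w_j/\sqrt v$ shows that $\operatorname{cov}_J(f)\succeq\beta^2I$ and $\mathbb E_J\|f\|^4\le M$ with probability at least $0.95$.

Let $u$ denote the corresponding pair of factors of a subject. Rotate their two loading vectors in view 2, so that this view measures $R_\theta u$, where $R_\theta$ is the rotation by $\theta\in[0,1]$. This changes $\Gamma_{12}$ by $2\sin(\theta/2)$.

Reveal $u$ for each subject outside file 2, and reveal $R_\theta u$ for each subject in file 2. Suppose stratum $j$ contains $d$ and $d'$ subjects of these two kinds. The deviations from the two stratum means are independent of the means, and their law does not depend on $\theta$. The normalized sums are

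$$
X=\sqrt d\,w_j+N(0,I_2),\qquad Y=\sqrt{d'}\,R_\theta w_j+N(0,I_2).
$$

For every $\theta$, we have $Y\sim N\{0,(1+vd')I_2\}$ and

$$
X\mid Y\sim N\Big\{\frac{v\sqrt{dd'}}{1+vd'}R_\theta^TY,\ \Big(1+\frac{vd}{1+vd'}\Big)I_2\Big\}.
$$

The divergence between the angles $\theta$ and $0$ in this stratum is therefore at most $\theta^2v^2dd'/(1+vd')$. The counts $d$ and $d'$ are independent, so Jensen's inequality bounds the expected total by

$$
\theta^2\,\frac{v^2(n_0+Kn)\,n}{J+vn}\ \lesssim\ \theta^2(n_0+n_*).
$$

Given the revealed variables, only view 2 of the matched subjects has a law that depends on $\theta$. It contributes $O(n_0\theta^2/\sigma^2)$. By the chain rule, the full divergence is $O\{\theta^2(n_0/\sigma^2+n_*)\}$. Taking $\theta$ to be a small multiple of $\min\{1,(n_0/\sigma^2+n_*)^{-1/2}\}$ completes the proof. ∎

### C.2 Proof of the Second Part of Proposition 3.3

Take uniform covariates and $\ell=\lceil n^{2/(4s+q)}\rceil$. Choose a smooth, compactly supported $\kappa$ with $\sum_{i\in\mathbb Z^q}\kappa(x-i)^2=1$. Use the last construction with the pair of functions

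$$
w(x)=\sum_iw_i\,\kappa(\ell x-i),\qquad w_i\sim N(0,vI_2)\text{ independently},\qquad v=4\beta^2.
$$

Let the other entries of $f$ be fixed smooth functions with covariance at least $4I$. With probability tending to one, the Hölder norm of $w$ is $O(\beta\ell^s\sqrt{\log n})=O(1)$. Values of $w$ more than a constant times $1/\ell$ apart are independent, so the law of large numbers also gives $\operatorname{cov}(f)\succeq\beta^2I$. For large $M$, the prior thus concentrates on the class.

Given the covariates, the revealed variables are centered Gaussian with covariance at least $I$. The diagonal $2\times2$ blocks equal $(1+v)I_2$. The other blocks have norm at most $v$, and vanish unless the two covariates are within $O(1/\ell)$ of each other. By (S.5), the expected divergence from $N\{0,(1+v)I\}$ is

$$
O(\beta^4n^2\ell^{-q})=O\{(\log n)^{-2}\}
$$

for every $\theta$. Since $n_0=0$, the data are generated from the revealed variables in a way that does not depend on $\theta$. The data laws for $\theta=0$ and $\theta=1$ therefore merge in total variation, while their cross-view covariances stay a fixed distance apart. ∎
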